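# Tractability of Off-Policy Policy Gradient: Group Size, Coverage, and Rectified Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient with KL regularization and a group baseline is statistically efficient under a coverage condition, even with two rollouts per prompt. This guarantee concerns the global minimizer of a nonconvex objective. We study when a polynomial-time algorithm can attain it for realizable, token-level log-linear policies. The answer depends on the group size $m$ relative to the trajectory-level coverage coefficient $C$.

When $m$ exceeds $C$ by a logarithmic factor, clipping the shifted advantages of asymmetric REINFORCE at zero gives a convex stochastic update that converges to a near-optimal policy. It needs no importance weights, critic, or knowledge of the behavior policy. When $m\le C^{\alpha}$ for any fixed $\alpha<1$, no polynomial-time algorithm succeeds under the learning-with-errors assumption. This holds even for two-token responses, noiseless rewards, and all-policy coverage. If only state-action coverage is assumed, the problem is hard at every group size. Group size thus has a computational threshold with no statistical counterpart, and the curse of horizon remains as a computational barrier.

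## 1 Introduction

Reinforcement learning (RL) for large language models usually samples a group of responses to each prompt and reinforces those that beat the group average (Shao et al., 2024). Generation is expensive, so the responses often come from an older policy. Several recent methods train on such data without importance weights (Tang et al., 2025; Yuan et al., 2025; Arnal et al., 2025).

Cao, Yuan and Xie (2026) explain why this can work. They identify two ways to keep the optimal policy stationary: trajectory-level importance sampling, and KL regularization with a suitable baseline. For the second route they prove regret bounds that hold for every group size $m\ge2$. The bounds depend on state-action coverage, which can be exponentially smaller than trajectory coverage.

Their analysis assumes that the training objective is minimized globally. That objective can be nonconvex once responses have two tokens, even if only the last layer of the model is trained. **Does any off-policy policy gradient update provably reach the optimal policy? And which of the statistical guarantees can be attained by an efficient algorithm of any kind?**

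**Contributions.** We answer both questions for token-level log-linear policies.

*(1) A convergent update for large groups.* Both consistent routes can fail on a one-parameter problem with three trajectories (Proposition 1). Rectifying the advantages removes this failure. The resulting update converges at a dimension-free rate under single-policy trajectory coverage $C$, provided $m=\tilde\Omega(C)$. The behavior policy may be unknown and may change adaptively (Theorem 2).

*(2) A matching computational threshold.* Under the learning-with-errors (LWE) assumption, no efficient learner succeeds with $m\le C^\alpha$, for any $\alpha<1$ (Theorem 4). The hard instances satisfy all hypotheses of the all-policy theorem of Cao et al., so two rollouts per prompt suffice statistically.

*(3) Hardness of stitching.* State-action coverage allows a learner to assemble an optimal trajectory from pieces of different rollouts. Under LWE, this cannot in general be done efficiently from outcome rewards, whatever the group size (Theorem 5).

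The table summarizes the results for a finite realizable class whose policies all have coverage $C$. The sample column is due to Cao et al.

| Coverage | Group size | Polynomial samples | Polynomial time |
|---|---|---|---|
| Trajectory | $m=\tilde\Omega(C)$ | Yes | Yes (Corollary 3) |
| Trajectory | $2\le m\le C^\alpha$ | Yes | No (Theorem 4) |
| State-action | Any $m\ge2$ | Yes | No (Theorem 5) |

Appendix A discusses related work.

## 2 Preliminaries

### 2.1 KL-regularized RL and Coverage

**The MDP.** We consider an MDP with horizon $H$, finite token set $\mathcal A$, deterministic transitions, prompts $s_1\sim\rho$, and deterministic per-step rewards in $[0,1]$. The total reward of a trajectory $\tau$ is $R(\tau)$. We write $P^\pi$ for the law of $\tau$ under $\pi$ given the prompt, and $d_h^\pi$ for the state-action law at step $h$. For a reference policy $\pi_{\rm ref}$ and $\beta>0$, the objective is
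$$J_\beta(\pi)=\mathbb E_\pi[R(\tau)]-\beta\,\mathbb E_{s_1}\mathrm{KL}(P^\pi\|P^{\rm ref}).$$
It is standard that a policy $\pi^*$, with trajectory law $P^*$, is optimal exactly when, for some function $V$,
$$R(\tau)=V(s_1)+\beta\log\frac{P^*(\tau)}{P^{\rm ref}(\tau)}\quad\text{on the support of }P^{\rm ref}.\tag{1}$$
Substituting (1) into the objective gives
$$J_\beta(\pi^*)-J_\beta(\pi)=\beta\,\mathbb E_{s_1}\mathrm{KL}(P^\pi\|P^*).\tag{2}$$

**Policy class.** Given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, let
$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\exp\langle\theta,\phi(s,a)\rangle .$$

**Assumption 1 (Realizability).** $\pi^*=\pi_{\theta^*}$ for some $\theta^*$ with $\|\theta^*\|_2\le W$.

**Data and coverage.** A *group* consists of a fresh prompt, $m$ independent rollouts of a behavior policy $\mu$, and their total rewards. Behavior policies are supported on $\pi_{\rm ref}$. A policy $\pi$ has *trajectory coverage* $C$ if $P^\pi\le CP^\mu$ for every prompt. It has *state-action coverage* $C$ if $d^\pi_h\le Cd^\mu_h$ for every $h$. The two notions coincide when the state is the whole prefix.

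### 2.2 Off-Policy Updates and Efficient Learners

The regularized return is $Y_\theta(\tau)=R(\tau)-\beta\log\big(P^\theta(\tau)/P^{\rm ref}(\tau)\big)$. Cao et al. study ascent directions of the form
$$g(\theta)=\mathbb E_\mu\big[\omega_\theta(\tau)\,\big(Y_\theta(\tau)-b_\theta(s_1)\big)\,\nabla\log P^\theta(\tau)\big].\tag{3}$$
Importance sampling takes $\omega_\theta=P^\theta/P^\mu$. Group-relative policy gradient (GRPG) takes $\omega_\theta=1$ and $b_\theta=\mathbb E_\mu[Y_\theta|s_1]$. Asymmetric REINFORCE (AsymRE) lowers this baseline by a constant $\delta$.

Their Theorem 3 is the following. Let $\Pi\ni\pi^*$ be finite, and suppose every $\pi\in\Pi$ satisfies $\sum_h\chi^2(d^\pi_h\|d^\mu_h)\le C_{\chi^2}$ and $|\beta\log(P^\pi/P^{\rm ref})|\le B$. Given $n$ groups of size $m\ge2$, let $\hat\pi\in\Pi$ minimize the average within-group variance of the regularized return. Then, with probability at least $1-\zeta$,
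$$J_\beta(\pi^*)-J_\beta(\hat\pi)\lesssim(H+B)\sqrt{\frac{(1+C_{\chi^2})\log(|\Pi|/\zeta)}{n}}.\tag{4}$$

**Efficient learners.** A learner receives the problem parameters and a target regret $\varepsilon$. It may read as many groups as its running time allows. It may also query the transitions, $\pi_{\rm ref}$ and $\phi$ at any state, paying one time step per bit. It outputs a sampler for an arbitrary policy $\hat\pi$, and this sampler may make the same queries. The learner is *efficient* if, for some constant $c$, training and one rollout of $\hat\pi$ take time at most
$$(d+H+|\mathcal A|+W+1/\beta+C+1/\varepsilon)^c .$$

## 3 Both Consistent Routes Can Stall

Stationarity of $\pi^*$ does not mean that training finds it.

**Proposition 1.** *There is an instance satisfying Assumption 1 with $H=2$, $d=1$ and $\mu=\pi_{\rm ref}$, in which every $\pi_\theta$ has trajectory coverage $32$ and the following holds. For every update (3) with $\omega_0\equiv1$, the flow $\dot\theta=g(\theta)$ started at $\theta=0$ has regret above $3/16$ at all times.*

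The proof is in Appendix C. The proposition covers GRPG, AsymRE with any shift, and importance sampling, which here equals the exact on-policy gradient. The obstacle is the normalizer of the second token. It depends nonlinearly on $\theta$ and varies within a group, so no baseline cancels it.

## 4 Rectified Advantages: Convergence with Large Groups

### 4.1 A Convex Update

Fix a group $\tau_1,\dots,\tau_m$ and put $Y_j=Y_\theta(\tau_j)$. For $\delta>0$, define a baseline $b$ and weights $w$ by
$$\frac1m\sum_{j=1}^m(Y_j-b)_+=\delta,\qquad w_j=\frac{(Y_j-b)_+}{m\delta}.\tag{5}$$
For $\delta=0$, let $w$ be uniform on the indices that maximize $Y_j$. The *rectified update* is
$$\theta\leftarrow\mathrm{Proj}_{\|\theta\|\le W}\Big(\theta+\gamma\sum_{j=1}^m w_j\nabla\log P^\theta(\tau_j)\Big).\tag{6}$$
If no advantage is clipped, then $b$ is the group mean minus $\delta$, and the direction in (6) is that of AsymRE. At $\delta=0$ the update is the KL-penalized ranking rule of RAFT (Dong et al., 2023), applied to off-policy data.

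Rectification makes the problem convex. The weights (5) attain the maximum in
$$\mathcal L(\theta)=\max_{w\ge0,\ \sum_jw_j=1}\Big\{\sum_jw_jY_\theta(\tau_j)-\frac{m\delta}2\|w\|_2^2\Big\}.$$
Each $Y_\theta(\tau_j)$ is convex in $\theta$. Hence $\mathcal L$ is convex, and (6) is a projected subgradient step on it. Dropping the constraint $w\ge0$ gives the mean-plus-variance objective of AsymRE.

### 4.2 Finite Sample Analysis

In round $i$, the group is drawn from a behavior policy $\mu_i$ that may depend arbitrarily on earlier rounds. For $C\ge1$, define the uncovered mass of $\pi^*$ by
$$\Delta(C)=\frac1n\sum_{i=1}^n\mathbb E\sum_\tau\big(P^*(\tau)-CP^{\mu_i}(\tau)\big)_+ .$$

**Theorem 2.** *Suppose Assumption 1 holds, and let $L=4WH$. Run (6) on $n$ groups from $\theta_1=0$ with $\gamma=W/(2H\sqrt n)$. Let $\hat\pi$ be drawn uniformly from $\pi_{\theta_1},\dots,\pi_{\theta_n}$. For every $C\ge1$,*
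$$\mathbb E\,\mathrm{KL}(P^*\|P^{\hat\pi})\le\epsilon_n:=\frac{L}{2\sqrt n}+\frac{C\delta}{\beta}+4L\big(\Delta(C)+e^{-m/(2C)}\big),$$
*and $\mathbb E[J_\beta(\pi^*)-J_\beta(\hat\pi)]\le\beta(1+L)\,\epsilon_n$.*

*Proof sketch.* The weights are nonnegative, so (6) is online gradient descent on convex log losses. Its regret bounds the weighted sum of $\log(P^*/P^\theta)$ over the observed rollouts. By (1), ranking rollouts by $Y_\theta$ is the same as ranking them by this log-ratio. A large group contains an approximate sample from $\pi^*$, and the weighted average is nearly as large as the log-ratio of that sample. See Appendix D. ∎

**Corollary 3.** *Suppose also that $\pi^*$ has trajectory coverage $C$ under every $\mu_i$, and put $\epsilon=\varepsilon/(\beta(1+L))$. The expected regret is at most $\varepsilon$ whenever*
$$n\ge\Big(\frac{3L}{2\epsilon}\Big)^2,\qquad m\ge2C\log\frac{12L}{\epsilon},\qquad \delta\le\frac{\beta\epsilon}{3C}.$$
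*The algorithm uses $\tilde O(nmH|\mathcal A|d)$ arithmetic operations.*

**Remark.** Since $x-y\le x^2/(4y)$, a fixed $\mu$ gives $\Delta(C)\le(1+\mathbb E_{s_1}\chi^2(P^*\|P^\mu))/(4C)$. Trajectory-level $\chi^2$ coverage of $\pi^*$ therefore also suffices, with polynomially large groups.

**Remark.** The proof uses log-linearity only to bound the online log-loss regret and the log-ratio. For any architecture with these two bounds, the weights (5) reduce off-policy RL to online supervised fine-tuning.

## 5 A Computational Role of Group Size

Corollary 3 asks for large groups and trajectory coverage, while (4) asks for neither. We now show that efficient learning requires both.

Let $\kappa$ be a security parameter, $p$ the least prime above $2\kappa^3$, and $q=p^2$.

**Assumption 2 (LWE).** There is an efficiently samplable distribution $\chi$ on the integers in $[-\kappa,\kappa]$ with the following property. Draw $\sigma\sim\chi^\kappa$. Independent samples $(y,\langle y,\sigma\rangle+e\bmod q)$, with $y$ uniform in $\mathbb Z_q^\kappa$ and $e\sim\chi$, cannot be distinguished from uniform samples in time $\mathrm{poly}(\kappa)$, except with negligible advantage.

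This is the short-secret form of LWE used by Applebaum et al. (2009). It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009).

Call an instance *fully covered* if it meets three conditions:

- Assumption 1 holds and $\mu=\pi_{\rm ref}$.
- $\theta^*$ lies in a known finite subset $\Theta_0$ of the radius-$W$ ball, with $\log|\Theta_0|\le d$.
- Every $\pi_\theta$ with $\theta\in\Theta_0$ has state-action coverage $C$.

On such an instance (4) applies with $C_{\chi^2}\le HC$ and $B\le2\beta WH$. Polynomially many groups of size two therefore suffice statistically.

### 5.1 Small Groups

**Theorem 4.** *Suppose Assumption 2 holds. Fix a rational $\alpha\in(0,1)$ and an efficient learner. There is a sequence of fully covered instances with $H=2$ and $C\to\infty$, in which every $\pi_\theta$ with $\theta\in\Theta_0$ has trajectory coverage $C$, such that with group size $m=\lfloor C^\alpha\rfloor$ and target $\varepsilon=\beta$,*
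$$\mathbb E\,\mathrm{TV}(P^{\hat\pi},P^*)\to1\qquad\text{and}\qquad\frac{\mathbb E[J_\beta(\pi^*)-J_\beta(\hat\pi)]}{\varepsilon}\to\infty.\tag{7}$$

*Proof sketch.* The optimal first token is a string $a^*$ computed from LWE ciphertexts. The whole string is determined by linear logits, but any $D$ of its coordinates look random, for a large constant $D$.

The normalizer of the second token lets us install any integer reward table that peaks at $a^*$. The table is stored in encrypted form, and realizability remains exact.

We then choose a random multiscale table. With high probability, the rewards of a small group can be sampled after reading fewer than $D$ coordinates of $a^*$. The dataset can therefore be simulated without the secret. See Appendix E. ∎

**Remark.** The learner may read far more than $C$ groups, so its dataset can contain many optimal responses. The difficulty is to recognize them. In a group of size $\tilde\Omega(C)$, comparison with the other responses does so.

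### 5.2 State-Action Coverage

**Theorem 5.** *Suppose Assumption 2 holds. For every efficient learner there is a sequence of fully covered instances, each with a single prompt, on which (7) holds with $\varepsilon=\beta$.*

With a single prompt, all rollouts form one group, so the theorem applies to every group size.

*Proof sketch.* We chain many independent copies of the two-token construction and merge the states after each copy. Merging preserves state-action coverage. In a logged rollout most copies contribute uniform noise to the total reward, and this noise hides the contribution of the others. ∎

**Remark.** Both theorems are worst-case, superpolynomial lower bounds at inverse-polynomial accuracy. They concern logged data and use tokens of exponentially small reference probability. They do not restrict a learner that can request rewards for responses of its own choosing.

## 6 Conclusion

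For token-level log-linear policies under LWE, the group size needed for efficient off-policy learning has exponent exactly one in the trajectory coverage coefficient. Above this threshold, a rectified form of AsymRE converges. Below it, or under state-action coverage alone, the known statistical guarantees cannot be attained in polynomial time. The positive result assumes noiseless rewards and competes only with $\pi^*$. Locating the threshold within the range $m=C^{1\pm o(1)}$ remains open.

# Appendix

## A Related Work

**Statistical theory.** Jia et al. (2025) showed that state-action coverage suffices statistically for learning from outcome rewards. Yuan et al. (2025), Ren and Xie (2026), and Cao et al. (2026) give further guarantees under this form of coverage. Theorem 5 shows that, under policy realizability, it does not suffice computationally.

**Optimization.** Suboptimal stationary points of policy gradient with restricted classes are well known (Bhandari and Russo, 2024). Wang et al. (2026) and Sakhi et al. (2026) study the dynamics and implicit targets of reward-weighted off-policy updates.

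The ingredients of (6) have precedents. The weights are a sparsemax (Martins and Astudillo, 2016), and $\mathcal L$ is a monotone mean-variance functional (Maccheroni et al., 2009). Rectified weights also occur in dual offline RL (Lee et al., 2021). The case $\delta=0$ is due to Dong et al. (2023). Our marking argument is approximate rejection sampling (Block and Polyanskiy, 2023), which Huang et al. (2025) used to analyze best-of-$N$ inference. When $\mu$ is known, one can rejection-sample from $\pi^*$ directly (Liu et al., 2024). Theorem 2 proves convergence for an update that never evaluates $\mu$.

**Computational lower bounds.** The closest work is Foster et al. (2025). They lower-bound running time by the coverage coefficient and prove hardness for exploration that uses only policies in the class. They also give efficient algorithms that choose their own reward queries. Our lower bounds allow time polynomial in coverage and arbitrary output policies. Rohatgi et al. (2025) prove hardness for autoregressive linear models under misspecification, whereas our instances are exactly realizable.

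Embedding decryption in a hypothesis class goes back to Kearns and Valiant (1994). Klivans and Sherstov (2009) did so with lattices, and Golowich et al. (2024) proved cryptographic hardness for exploration.

## B Technical Lemmas

**Lemma B.1.** *For the weights of Section 4.1 and any probability vector $v$,*
$$\sum_jv_jY_j\le\sum_jw_jY_j+\frac{m\delta}4\|v\|_2^2 .$$

*Proof.* The case $\delta=0$ is immediate. Otherwise $Y_j\le b+m\delta w_j$, with equality when $w_j>0$. Thus $\langle v-w,Y\rangle\le m\delta(\langle v,w\rangle-\|w\|^2)\le m\delta\|v\|^2/4$. ∎

The next comparison is standard.

**Lemma B.2.** *If $|\log(P/Q)|\le L$, then $\mathrm{KL}(P\|Q)\le(1+L)\,\mathrm{KL}(Q\|P)$.*

*Proof.* With $z=\log(P/Q)$, the two divergences are $\mathbb E_Q\int_0^zxe^x\,dx$ and $\mathbb E_Q\int_0^z(e^x-1)\,dx$. Both integrands have the sign of $x$. Their ratio $x/(1-e^{-x})$ is at most $1+\max(x,0)$. ∎

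**Lemma B.3.** *Let $U$ be uniform on $\{0,\dots,\lambda-1\}$, let $\lambda'\ge1$ be an integer, and let $X$ be a bit. One can sample from the law of $U+\lambda'X$ while reading $X$ with probability $\min(1,\lambda'/\lambda)$. The decision to read is independent of $X$.*

*Proof.* If $\lambda'\ge\lambda$, always read $X$. Otherwise output $U+\lambda X\mathbf 1\{U<\lambda'\}$. For $X=0$ this is $U$. For $X=1$ it is uniform on $\{\lambda',\dots,\lambda'+\lambda-1\}$. ∎

An *encryption* of $v\in\mathbb Z_p$ under the key $\sigma$ is a pair $(y,y_0)$ with $y$ uniform in $\mathbb Z_q^\kappa$ and $y_0=\langle y,\sigma\rangle+e+pv\bmod q$, where $e\sim\chi$. The *real oracle* takes an affine function of $\sigma$ over $\mathbb Z_p$ and returns a fresh encryption of its value. The *uniform oracle* returns a uniform pair.

**Lemma B.4 (Applebaum et al., 2009).** *Under Assumption 2, the two oracles are computationally indistinguishable.*

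*Proof.* To answer the query $\langle x,\sigma\rangle+x_0$, take an LWE sample $(y,y_0)$ and return $(y-px,\ y_0+px_0)$. This maps LWE samples to correct encryptions and uniform samples to uniform pairs. ∎

## C Proofs from Section 3

**Proof of Proposition 1.** There is one prompt. Under $\pi_{\rm ref}$, the first token $a_1$ is a fair bit. If $a_1=0$, the second token is $0$. If $a_1=1$, the second token is $1$ with probability $1/16$ and $0$ otherwise. Each of the three trajectories has probability at least $1/32$, which gives the coverage bound.

The feature is $a_1/2$ at the first step and $a_2$ at the second. Let $\theta^*=16$, $\beta=1/16$ and $Z=(15+e^{16})/16$, so that $13<\log Z<16$. Set
$$R(0,0)=\frac{\log Z-8}{16},\qquad R(1,0)=0,\qquad R(1,1)=1.$$
Up to a common constant, the values of $\log(P^{\theta^*}/P^{\rm ref})$ on these trajectories are $0$, $8-\log Z$ and $24-\log Z$. Hence (1) holds.

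At $\theta=0$ we have $Y_0=R$ and $\mathbb E_\mu\nabla\log P^\theta=0$, so the baseline has no effect. The gradient $\nabla\log P^\theta$ equals $-1/4$ on $(0,0)$ and $19/16$ on $(1,1)$. Therefore
$$g(0)=-\frac{R(0,0)}8+\frac{19}{512}<-\frac{20}{512}+\frac{19}{512}<0 .$$
The one-dimensional flow never enters $\theta>0$.

For any event $E$, data processing gives
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{8}$$
For $\theta\le0$, the event $a_1=0$ has probability at least $1/2$ under $\pi_\theta$ and at most $e^{-8}$ under $\pi^*$. By (2) and (8), the regret is at least $(4-\log2)/16>3/16$. ∎

## D Proofs from Section 4

**Proof of Theorem 2.** Let $Z_{ij}=\log\big(P^*(\tau_{ij})/P^{\theta_i}(\tau_{ij})\big)$ for rollout $j$ in round $i$. Each token has $|\log(\pi_\theta/\pi_{\rm ref})|\le2W$, so $|Z_{ij}|\le L$.

*Step 1: online regret.* Let $G_i=\sum_jw_{ij}\nabla\log P^{\theta_i}(\tau_{ij})$, so that $\|G_i\|\le2H$. Concavity of $\log P^\theta$ and the projection inequality (Zinkevich, 2003) give
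$$\sum_jw_{ij}Z_{ij}\le\langle G_i,\theta^*-\theta_i\rangle\le\frac{\|\theta_i-\theta^*\|^2-\|\theta_{i+1}-\theta^*\|^2}{2\gamma}+2\gamma H^2 .$$
Summing over rounds,
$$\sum_{i,j}w_{ij}Z_{ij}\le2WH\sqrt n=\frac{L\sqrt n}2.\tag{9}$$

*Step 2: one group.* Condition on the past and on the prompt of round $i$. Put
$$K_i=\mathrm{KL}(P^*\|P^{\theta_i})\le L,\qquad \Delta_i=\sum_\tau\big(P^*(\tau)-CP^{\mu_i}(\tau)\big)_+ .$$
We claim that
$$\mathbb E\sum_jw_{ij}Z_{ij}\ge K_i-\frac{C\delta}\beta-4L\big(\Delta_i+e^{-m/(2C)}\big).\tag{10}$$
If $\Delta_i>1/2$, this holds because the left side is at least $-L$.

Suppose $\Delta_i\le1/2$, and let $Q=\min(P^*,CP^{\mu_i})$. Independently mark each rollout $\tau$ with probability $Q(\tau)/(CP^{\mu_i}(\tau))$. The number $M$ of marks is binomial with success probability $(1-\Delta_i)/C\ge1/(2C)$. Thus
$$\Pr(M=0)\le e^{-m/(2C)},\qquad \mathbb E\frac{\mathbf 1\{M\ge1\}}M\le\mathbb E\frac2{M+1}\le\frac{4C}m .$$
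Given the set of marked indices, each marked rollout has law $Q/(1-\Delta_i)$. This law is within total variation $\Delta_i$ of $P^*$. The conditional mean of a marked $Z_{ij}$ is therefore at least $K_i-2L\Delta_i$.

By (1), $Y_j=V(s_1)+\beta Z_{ij}$. When $M\ge1$, apply Lemma B.1 with $v$ uniform on the marked indices:
$$\sum_jw_{ij}Z_{ij}\ge\frac1M\sum_{j\text{ marked}}Z_{ij}-\frac{m\delta}{4\beta M}.$$
When $M=0$, the left side is at least $-L\ge K_i-2L$. Taking expectations proves (10).

*Step 3: conclusion.* Average (10) over rounds and apply (9) to obtain the first bound. The second follows from (2) and Lemma B.2. ∎

In Corollary 3 we have $\Delta(C)=0$, and each remaining term of $\epsilon_n$ is at most $\epsilon/3$.

## E Proofs from Section 5

Throughout, $D$ is a constant chosen later and $\kappa\to\infty$. Inequalities are asserted for sufficiently large $\kappa$. We use the notation
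$$k=16D,\qquad N=p^k,\qquad \eta=2^{-\kappa},\qquad \Gamma=56D\kappa^7,\qquad \mathcal Z=\{-\kappa^3,\dots,\kappa^3\}.$$
Note that $N=\mathrm{poly}(\kappa)$ and $N\ge\kappa^{48}$. A *key* is any vector in $\{-\kappa,\dots,\kappa\}^\kappa$.

### E.1 The Hidden Answer

Since $p\le4\kappa^3$, we have $q\le\kappa^7$. For a ciphertext $(y,y_0)$, write $y=\sum_{l=0}^6\kappa^ly^{(l)}$ with $y^{(l)}\in\{0,\dots,\kappa-1\}^\kappa$. Its seven *digit forms* under a key $\sigma$ are the integers $z_l=\langle y^{(l)},\sigma\rangle\in\mathcal Z$.

To decrypt, round $(y_0-\sum_l\kappa^lz_l)/p$ to the nearest integer and reduce modulo $p$. This rule is defined for every tuple in $\mathcal Z^7$. It is always correct for the true key, because $|e|\le\kappa<p/2$.

Fix a Cauchy matrix $G\in\mathbb Z_p^{14D\times2D}$. All its square submatrices are invertible. Given $2D$ ciphertexts and $z\in\mathcal Z^{14D}$, let $v(z)\in\mathbb Z_p^{2D}$ be their decryptions computed from $z$. Define
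$$F(z)=\big(v(z),\ z+Gv(z)\bmod p\big)\in\mathbb Z_p^k .$$
The map $F$ is injective, because $F(z)$ determines $z\bmod p$ and $|\mathcal Z|\le p$.

To generate an *answer*, encrypt $2D$ independent uniform plaintexts under $\sigma$. Call these the *answer ciphertexts*, and set $a^*=F(z)$, where $z$ lists their digit forms under $\sigma$.

**Lemma E.1.** *There is an efficient oracle procedure that takes $J\subseteq[k]$ with $|J|\le D$ and outputs $2D$ ciphertexts and a vector in $\mathbb Z_p^J$. With the real oracle, the output has exactly the law of the answer ciphertexts together with $a^*_J$. With the uniform oracle, the whole output is uniform.*

*Proof.* Each of the first $2D$ coordinates of $F$ is the plaintext of one ciphertext. Each later coordinate is a masked digit form of one ciphertext. Call that ciphertext the coordinate's owner. Let $J_1$ be the set of masked coordinates in $J$. At most $D$ ciphertexts own a coordinate in $J$, so we can choose a set $K$ of $|J_1|$ ciphertexts that own none.

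Draw uniform plaintexts $v_{K^c}$ and encrypt them. Draw $\bar a\in\mathbb Z_p^{J_1}$ uniformly, and define
$$v_K=G_{J_1,K}^{-1}\big(\bar a-z_{J_1}-G_{J_1,K^c}v_{K^c}\big).$$
The digit forms $z_{J_1}$ belong to ciphertexts already drawn. Thus $v_K$ is a known affine function of $\sigma$, and the oracle can encrypt it. Output all the ciphertexts, the vector $\bar a$, and the plaintext coordinates in $J$, which are entries of $v_{K^c}$.

With the real oracle, fix $\sigma$ and everything outside $K$. The map $\bar a\mapsto v_K$ is then a bijection, so $v_K$ is uniform. By construction $a^*_{J_1}=\bar a$. With the uniform oracle, the ciphertexts are uniform and independent of $\bar a$ and $v_{K^c}$. ∎

### E.2 A Two-Token Block

A *block* is specified by $2D$ answer ciphertexts and, for each $a\in\mathbb Z_p^k\cup\{\bot\}$, a list of $k$ *gap ciphertexts*. Fix $\xi\in(0,1]$ with $1/\xi\le\mathrm{poly}(\kappa)$. Let $\Omega=\mathcal Z^{14D}\times\mathcal Z^{7k}$, so that $|\Omega|\le N^8$.

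Under the reference policy, the first token has law $\nu$, with $\nu(a)=\xi/N$ on $\mathbb Z_p^k$ and $\nu(\bot)=1-\xi$. The second token equals each $\omega\in\Omega$ with probability $\eta$, and equals $\mathsf{stop}$ otherwise.

For $\omega=(z,z')\in\Omega$, define a gap $g_a(\omega)$ as follows. If $a=F(z)$, it is $0$. Otherwise, decrypt the gap ciphertexts of $a$ using $z'$, read the results as base-$p$ digits, and take the maximum of this integer and $1$.

For keys $(\sigma,\sigma')$, let $\omega_a\in\Omega$ list the digit forms of the answer ciphertexts under $\sigma$, followed by those of the gap ciphertexts of $a$ under $\sigma'$. Let $\theta(\sigma,\sigma')$ be $N^4$ times the vector of monomials of degree at most two in $(\sigma,\sigma')$. Let $\Theta_0$ be the set of these vectors over all pairs of keys. Then $d\le N$, $\log|\Theta_0|\le d$, and we may take $W=N^5$.

**Lemma E.2.** *For arbitrary ciphertexts there are features with $\|\phi\|\le1$, computable from the ciphertexts in time polynomial in $\kappa$ and the requested number of bits, such that every $\theta=\theta(\sigma,\sigma')\in\Theta_0$ satisfies*

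1. $\log\dfrac{P^\theta(a,\mathsf{stop})}{P^{\rm ref}(a,\mathsf{stop})}=L_0-\Gamma g_a(\omega_a)$ *on the support of $\nu$, where $L_0=\log\big((1-\eta)N/\xi\big)$;*
2. $P^\theta\le(N^{10}/\xi)\,P^{\rm ref}$.

*Proof.* **First token.** For $z\in\mathcal Z^{14D}$, let $\mathrm{dist}_z(a)=\|z-F^{-1}(a)\|_2^2$ if $a$ is in the image of $F$, and $\mathrm{dist}_z(a)=1$ otherwise. This vanishes at $a=F(z)$ and lies in $[1,\Gamma/\kappa]$ elsewhere.

Let $\nu_z(a)\propto\nu(a)e^{-\kappa\,\mathrm{dist}_z(a)}$. For $a\ne F(z)$,
$$\nu_z(a)/\nu(a)\le e^{-\kappa}N/\xi\le\eta,\tag{11}$$
and hence $\nu_z(F(z))\ge1-\eta$. Give token $a$ the logit $-\kappa\,\mathrm{dist}_z(a)$, where $z$ lists the digit forms of the answer ciphertexts under $\sigma$.

**Second token.** For $\omega=(z,z')$, define the desired normalizer
$$Z_a(\omega)=\frac{\nu_z(F(z))}{1-\eta}\exp\big(\Gamma g_a(\omega)-\kappa\,\mathrm{dist}_z(a)\big)\in[1,\,2e^{\Gamma N}].$$
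After $a$, give $\mathsf{stop}$ the logit $0$ and give $\omega$ the logit $\log x_a(\omega)-N^3\|\omega-\omega_a\|_2^2$. The normalizer equals $Z_a(\omega_a)$ for all keys provided that
$$\sum_{\omega\in\Omega}x_a(\omega)\,e^{-N^3\|\omega-\omega'\|_2^2}=\Psi_a(\omega'):=|\Omega|+\frac{Z_a(\omega')-1}\eta\qquad\text{for all }\omega'\in\Omega.\tag{12}$$
We have $1\le\Psi_a\le e^{N^2}$. The matrix of this linear system is the identity plus a matrix whose row sums are at most $N^8e^{-N^3}$. The Neumann series gives a solution with
$$\|x_a-\Psi_a\|_\infty\le2N^8e^{N^2-N^3}\le\tfrac12 .$$
So $x_a$ is positive and $|\log x_a|\le2N^2$. The system has polynomial size, is well conditioned, and depends only on the ciphertexts. Its solution is efficiently computable.

**Features.** Digit forms are linear in the keys, so every logit is a polynomial of degree at most two in $(\sigma,\sigma')$. Its coefficients depend only on the ciphertexts and have $\ell_1$ norm at most $2N^2+32k\kappa^6N^3\le N^4$. Let $\phi$ be the coefficient vector divided by $N^4$.

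**Claim 1.** The ratio on $(a,\mathsf{stop})$ is
$$\frac{\nu_z(F(z))}{\xi/N}\,e^{-\kappa\,\mathrm{dist}_z(a)}\cdot\frac1{Z_a(\omega_a)}=e^{L_0-\Gamma g_a(\omega_a)}.$$

**Claim 2.** If $a\ne F(z)$, the first-token ratio is at most $\eta$ by (11), and the second-token ratio is at most $1/\eta$. If $a=F(z)$, the first-token ratio is at most $N/\xi$. In that case $1\le Z_a(\omega_a)\le1/(1-\eta)$, so (12) bounds the second-token ratio by $|\Omega|+2\le N^9$. ∎

**Installing a reward table.** A *score* is a function $f:\mathbb Z_p^k\cup\{\bot\}\to\{0,\dots,N-1\}$ with $f(\bot)=0$ and unique maximizer $a^*$. Draw independent true keys $\sigma,\sigma'\sim\chi^\kappa$, shared by all blocks, and set $\theta^*=\theta(\sigma,\sigma')$.

To generate a block, draw an answer under $\sigma$ and then a score $f$. For every $a$, let its gap ciphertexts encrypt the base-$p$ digits of $f(a^*)-f(a)$ under $\sigma'$. With $\beta=N^{-6}$, pay at the second token $a'$ the reward
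$$r(a,a')=\frac12+\beta\Big(\log\frac{P^{\theta^*}(a,a')}{P^{\rm ref}(a,a')}-L_0+\Gamma f(a^*)\Big).\tag{13}$$
The expression in parentheses is at most $4W+N+N^2\le N^6/2$ in absolute value, so $r\in[0,1]$. By Lemma E.2,
$$r(a,\mathsf{stop})=\tfrac12+\beta\Gamma f(a).\tag{14}$$
For fixed keys, the reward is a function of the ciphertexts and the tokens, since $f(a^*)$ is the gap of $\bot$.

### E.3 From Simulation to Hardness

We use blocks in two ways, always with $\mu=\pi_{\rm ref}$.

**Type I.** Each prompt is a freshly generated block, and $H=2$. By (13), condition (1) holds with $\pi^*=\pi_{\theta^*}$. Every policy in $\Theta_0$ has trajectory coverage $N^{10}/\xi$.

**Type II.** There is one prompt, $\xi=1$, and $H=3\kappa$. The first $\kappa$ tokens are fair bits with zero features and rewards. They form a *seed*. Each seed has its own sequence of $\kappa$ independently generated blocks, which are played in order. The state records only the seed, the block index, and the first token of the current block once it has been played.

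In Type II we use scores for which $f(a^*)$ is a fixed constant. Summing (13) over blocks then gives (1) with $\pi^*=\pi_{\theta^*}$. The seed is uniform under every $\pi_\theta$, so every policy in $\Theta_0$ has state-action coverage $N^{10}$.

Both types are fully covered. A *local sampler* is an efficient procedure that generates the logged first tokens and the total score of each logged rollout. For each logged block it chooses a set $J\subseteq[k]$ before the block is generated, and it then sees only $a^*_J$. It may fail, and it must fail if some $|J|\ge D$. Outside the failure event, its output must agree with the true data under a coupling that preserves the answers and the answer ciphertexts.

**Lemma E.3.** *Suppose Assumption 2 holds and a learner runs in time $\Lambda=\mathrm{poly}(\kappa)$. If a local sampler supplies its data with total failure probability $o(1)$, then (7) holds on a sequence of instances.*

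*Proof.* Draw the keys and generate each block when it is first accessed. Run the learner, followed by one test rollout of $\hat\pi$ on an independently drawn prompt. Let $\mathsf{Hit}$ be the event that this rollout plays $a^*$ in its first block. We modify the experiment in four steps, enforcing the time limit throughout.

*Step 1.* Abort if a logged rollout uses a token in $\Omega$, or if its seed was accessed earlier. This has probability at most $\mathrm{poly}(\kappa)2^{-\kappa}$. All logged block rewards are now given by (14).

*Step 2.* Replace all gap ciphertexts by uniform pairs, and keep computing rewards by (14). A distinguisher can run either version of the experiment: it draws $\sigma$, the answers and the scores itself, and uses its oracle for encryption under $\sigma'$. It computes the features by Lemma E.2. By Lemma B.4, $\Pr(\mathsf{Hit})$ changes negligibly.

*Step 3.* The scores now affect only the logged rewards, so we generate these with the local sampler and abort if it fails. This changes $\Pr(\mathsf{Hit})$ by $o(1)$. For blocks that are not logged, put $J=\emptyset$.

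For each block choose an extra index $j\notin J$. Generate its answer ciphertexts and $a^*_{J\cup\{j\}}$ by Lemma E.1, and withhold $a^*_j$ from both the sampler and the learner. Enlarge $\mathsf{Hit}$ to the event that the test token agrees with $a^*$ in the extra coordinate of its block. The experiment, including the check for this event, now uses $\sigma$ only through the real oracle.

*Step 4.* Replace that oracle by the uniform one. By Lemma B.4, the probability of the event changes negligibly. By Lemma E.1, the withheld coordinates are now uniform and independent of everything else. The event has probability at most $1/p$.

It follows that $\Pr(\mathsf{Hit})=o(1)$ in the original experiment. By averaging, we can fix the keys, and in Type II all the blocks, so that this still holds. This fixes an instance.

On every prompt, $P^*(\mathsf{Hit})\ge1-\eta$. Hence $\mathbb E\,\mathrm{TV}(P^{\hat\pi},P^*)\to1$. Apply (8) to the complement of $\mathsf{Hit}$ and use (2). The expected regret is at least $\beta\big((1-o(1))\kappa\log2-\log2\big)$, which proves (7). ∎

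### E.4 Proof of Theorem 4

Let $c$ be the learner's running-time exponent, taken to be a positive integer. Set
$$u=\Big\lceil\frac{20}{1-\alpha}\Big\rceil,\qquad t=uc,\qquad D=512t^2,\qquad C=N^u,\qquad \xi=N^{10-u},$$
and use Type I instances. The problem parameters sum to at most $C^2$, so we may take $\Lambda=N^{2t}$.

**The score.** Let $\lambda_i=p^{k-i}$ and $X_i(a)=\mathbf 1\{a_i=a^*_i\}$. For each string $\bar a\in\mathbb Z_p^i$ and each $j\in\{i,\dots,k\}$, draw an independent variable $U_{\bar a,j}$ uniform on $\{0,\dots,\lambda_i-1\}$. For $a\in\mathbb Z_p^k$, define
$$f(a)=\sum_{i=1}^k\Big(2k\lambda_iX_i(a)+\sum_{j=i}^kU_{a_{\le i},\,j}\Big).$$
Then $f(a)\le6kp^{k-1}<N$. If $a$ first differs from $a^*$ at coordinate $i$, then
$$f(a^*)-f(a)\ge2k\lambda_i-k\sum_{i'\ge i}(\lambda_{i'}-1)>0 .$$
So $f$ is a score.

**The local sampler.** Draw the $m$ first tokens of a group from $\nu$, and let $S$ be the set of those different from $\bot$. We have $m\xi\le C^{\alpha-1}N^{10}\le N^{-10}$, so $\Pr(|S|>t)\le N^{-10t}$. Fail if $|S|>t$.

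Partition the nonempty prefixes of elements of $S$ into classes, according to which elements of $S$ extend them. Any two of the corresponding subsets of $S$ are nested or disjoint, so there are fewer than $2t$ classes. Each class is a chain of prefixes of consecutive lengths.

Consider a class whose shortest prefix $\bar a$ has length $i$, and let $j$ be the length of any prefix in that class. The term $2k\lambda_jX_j$ of that prefix and the variable $U_{\bar a,j}$ occur in $f(a)$ for exactly the same $a\in S$. Only their sum matters. Sample this sum by Lemma B.3, which reads $a^*_j$ with probability $\min(1,2kp^{\,i-j})$.

Different pairs (class, $j$) use different noise variables, so they can be sampled independently. Draw all remaining noise variables directly. This reproduces the exact law of $(f(a))_{a\in S}$ given $a^*$. The set $J$ of coordinates to be read is independent of the block.

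**Failure probability.** At most $2t\cdot D/(4t)=D/2$ pairs have $j-i<D/(4t)$. There are at most $tk$ other pairs, and each is read independently with probability at most $2kp^{-D/(4t)}$. Therefore
$$\Pr(|J|\ge D)\le\big(2tk^2p^{-D/(4t)}\big)^{D/2}=O\big(N^{-D/(128t)}\big)=O(N^{-4t}).$$
The learner reads at most $\Lambda=N^{2t}$ groups, so the total failure probability is $o(1)$. Lemma E.3 completes the proof. ∎

### E.5 Proof of Theorem 5

Let $c$ be the learner's integer running-time exponent. Take $D=42c+1$ and $C=N^{10}$, and use Type II instances. We may take $\Lambda=N^{20c}$.

**The score.** Let $\lambda=p^{k-1}$ and $X_i(a)=\mathbf 1\{a_i=a_i^*\}$. In each block, draw independent variables $U_a$ uniform on $\{0,\dots,\lambda-1\}$, and put
$$f(a)=\begin{cases}U_a,&X_1(a)=0,\\[2pt] \lambda+\sum_{i=1}^kX_i(a),&X_1(a)=1.\end{cases}$$
This is a score, and $f(a^*)=\lambda+k$ is a fixed constant.

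**The local sampler.** Draw the first tokens of the $\kappa$ blocks of a rollout. For each block $l$ and each $i\in\{2,\dots,k\}$, draw $U_{l,i}$ uniformly from $\{0,\dots,\lambda-1\}$. Request the coordinates
$$J_l=\{1\}\cup\{i:U_{l,i}=0\}.$$
Let $X_{l,i}$ be the value of $X_i$ on the logged token in block $l$. Call the block *matched* if $X_{l,1}=1$. Fail if more than $\kappa/k$ blocks are matched, or if some $|J_l|\ge D$.

Given the answers and the tokens, the total score is
$$\sum_{l\text{ matched}}\Big(\lambda+1+\sum_{i=2}^kX_{l,i}\Big)$$
plus one independent uniform variable for each unmatched block. There are at least $k-1$ unmatched blocks per matched block. We can therefore pair each bit $X_{l,i}$ in this sum with its own uniform variable.

By the construction in Lemma B.3, each pair has the law of $U_{l,i}+\lambda X_{l,i}\mathbf 1\{U_{l,i}=0\}$. This expression uses only requested coordinates. Draw the unpaired uniform variables directly. The resulting total has the correct conditional law.

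**Failure probability.** Blocks are matched independently with probability $1/p$. More than $\kappa/k$ are matched with probability at most $2^\kappa p^{-\kappa/k}$, which is negligible. Since $\lambda\ge\sqrt N$,
$$\Pr(|J_l|\ge D)\le(k/\lambda)^{D-1}=O(N^{-21c}).$$
There are at most $\kappa\Lambda=\kappa N^{20c}$ logged blocks, so the total failure probability is $o(1)$. Lemma E.3 completes the proof. ∎
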